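# How Much Secure Computation Does Differentially Private Distinct Counting Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose $N$ organizations want a differentially private count of their distinct users. The protocol of Choi, Dachman-Soled, Kulkarni and Yerukhimovich (PoPETs 2020) feeds one sketch per organization into a secure computation, so error $\alpha$ takes a circuit with about $N/\alpha^2$ inputs. We determine how far this number can be reduced. Our model has semi-honest parties, an ideal secure computation, and information-theoretic privacy. Broadcast is free, and we charge for each secret bit entering or leaving the secure computation.

With $r$ secure rounds, the optimal cost of estimating the size of a union of subsets of $[n]$ to root-mean-square error $\alpha n$ is
$$\tilde\Theta\Big(\alpha^{-2}\min\big\{N,\ 1/\epsilon+(\sqrt N/\epsilon)^{1/r}\big\}\Big).$$
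This holds for $\epsilon\le1$, $\alpha\le\min\{\epsilon,N^{-1/2}\}$, $n\ge21/\alpha^2$, and $N$ above a fixed polylogarithm of $n$. Our protocol has pure privacy. The lower bound allows $\delta\le\epsilon/(nN)^2$ and unlimited public preprocessing.

If privacy must cover all of a user's records across organizations, the cost in the same range is $\tilde\Theta(N/\alpha^2)$ for any number of rounds. For that guarantee, the original protocol is optimal up to logarithmic factors.

**Keywords:** differential privacy, distinct counting, secure computation, communication lower bounds

## 1 Introduction

Choi et al. [8] count distinct users across organizations by combining sketching, secure multi-party computation (MPC), and differential privacy (DP). Each of $N$ parties builds a LogLog sketch with $K\approx1/\alpha^2$ registers. An MPC protocol then merges the sketches and adds noise.

The circuit barely depends on the amount of data, but it has $\Theta(NK)$ inputs. In their experiments, the run time rises from 17 seconds for three parties to 183 seconds for nine, and they leave the many-party case to future work. We study the following question:

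> *Must every organization put a whole sketch into the secure computation, or can most of the work be done in public?*

**Two privacy guarantees.** The formal definition in [8] protects one record held by one organization. The authors also observe that their protocol protects a user who appears at many organizations, because duplicates collapse in the sketch. We call these guarantees *record privacy* and *user privacy*. The answer to our question depends on which one is wanted.

**Our approach.** The secure input is large when many parties report the same cell of the sketch. Under record privacy, a cell held by many parties can safely be announced as occupied, and then nobody needs to report it again.

Public randomized response finds the cells held by more than about $\sqrt N/\epsilon$ parties. Small secure computations on samples can lower this threshold step by step, until it reaches about $1/\epsilon$. Most of the paper is devoted to proving that no other strategy does substantially better.

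### 1.1 Our Contribution

Throughout, $N\ge2$, $0<\epsilon\le1$, and
$$\Phi=\min\big\{N,\ 1/\epsilon+(\sqrt N/\epsilon)^{1/r}\big\}.$$
Table 1 summarizes the results.

| Guarantee | Secure rounds | Optimal number of secret bits |
|---|---|---|
| Record privacy | 1 | $\min\{N,\sqrt N/\epsilon\}/\alpha^2$ |
| Record privacy | $r$ | $\Phi/\alpha^2$ |
| Record privacy | unlimited; $O(\log N)$ suffice | $\min\{N,1/\epsilon\}/\alpha^2$ |
| User privacy | unlimited; one suffices | $N/\alpha^2$ |

**Table 1.** Bounds up to $\mathrm{polylog}(nN)$ factors in the model of Section 3. We assume $\alpha\le\min\{\epsilon,N^{-1/2}\}$, $n\ge21/\alpha^2$, $N\ge C\log^6(nN)$ for a constant $C$, and $\delta\le\epsilon/(nN)^2$.

**A smaller secure computation.** We give a record-private way to merge bitmap sketches, which also supports the LogLog estimator. For constant $\epsilon$ in the range of Table 1, a single MPC call needs only $\tilde O(\sqrt N/\alpha^2)$ input bits. With logarithmically many calls, the total falls to $\tilde O(1/\alpha^2)$.

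**Matching lower bounds.** Our lower bounds allow arbitrary messages, a stateful secure computation, and secret outputs. They use accuracy only on unions of size at least $n/2$, and they lose only logarithmic factors as $n$ grows. A promise that the data is large therefore does not avoid them.

**Scope.** The lower bounds concern protocols that use cryptography only through the secure computation. Computationally encrypted data does not count as free broadcast. The results are asymptotic, and we claim no speedup at the small party counts tested in [8].

### 1.2 Organization

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the protocol. Section 5 states the lower bounds and develops the tools for them, and Section 6 proves them. Section 7 concludes. The longer proofs are in the appendices.

## 2 Background and Related Work

### 2.1 Private Cardinality Estimation

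**Secure merging.** After [8], Hu et al. [12], Ghazi et al. [9] and Wang et al. [17] gave further protocols for securely merging cardinality sketches. In all of them, every data holder submits its entire sketch.

**Public merging.** Hehir, Ting and Cormode [11] avoid MPC by applying randomized response to bitmap sketches, at the price of noise that grows with each merge. Our first step uses the same randomizer, but only to find popular cells. McGregor et al. [16] and Chen et al. [7] prove accuracy lower bounds in the two-party, local and shuffle models. Those bounds do not allow a metered amount of general secure computation.

**DP leakage in MPC.** Mazloom and Gordon [15] and Groce, Rindal and Rosulek [10] speed up MPC by permitting differentially private leakage. We borrow noisy padding from this line of work, and we use privacy amplification by sampling [13].

### 2.2 Communication Lower Bounds

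**Closest results.** Without privacy, Woodruff and Zhang [18] prove an $\tilde\Omega(N/\alpha^2)$ bound for distinct counting over point-to-point channels. They also note that $\tilde O(N+1/\alpha^2)$ bits suffice on a blackboard, where parties skip elements that were already announced. Their lower bound does not allow free broadcast, and their blackboard protocol is not private.

Braverman and Oshman [5] prove a nearly tight $\tilde\Omega(nN^{1/r}/r^4)$ bound for $r$-round set disjointness on a blackboard. Our exponent $1/r$, and the geometric scale of multiplicities behind it, follow their work. To our knowledge, the dependence on $\sqrt N/\epsilon$ and $1/\epsilon$, and the separation between record and user privacy, are new.

**Borrowed tools.** We use the direct-sum method of [1, 2]. As in Braverman et al. [4], we charge information flowing in both directions on each link. Moment-matched priors were used for support size in [19] and for private distinct counting in [7]. Our final step is a second-moment analogue of Gap-Hamming anti-concentration [6], proved with Marton's coupling [14].

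## 3 Definitions and Preliminaries

**Protocols.** Party $P_i$ holds $X_i\subseteq[n]$, and $u=|\bigcup_iX_i|$. The secure computation is a trusted, stateful functionality $\mathcal F$ with no input. All participants follow the protocol and have independent private coins.

A protocol has finitely many rounds, each with two steps:

1. All parties simultaneously broadcast a string and send a secret string to $\mathcal F$.
2. $\mathcal F$ broadcasts a string and sends a secret string to each party.

Any string may be empty. After the last round, $\mathcal F$ announces an estimate $\hat u$.

The *public transcript* $\tau$ consists of the broadcasts and the lengths of all secret strings. These lengths are public because the shape of an MPC circuit is public. Let $m_i$ denote the secret strings exchanged with $P_i$, and let $T=(\tau,m_1,\dots,m_N)$.

**Definition 3.1.** *The* cost *of a protocol is the maximum over inputs of $\mathbb E\sum_i|m_i|$. The protocol has $r$* secure rounds *if all secret strings before the last $r$ rounds are empty. It is $\alpha$-*accurate *if $\mathbb E(\hat u-u)^2\le\alpha^2n^2$ on every input.*

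**Privacy.** Distributions $P,P'$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$, and likewise with $P$ and $P'$ exchanged. Two inputs are *record neighbors* if they differ by one element of one set. They are *user neighbors* if they differ only in which parties hold one particular element.

**Definition 3.2.** *The view of a coalition consists of $\tau$, $\hat u$, and its members' coins and secret strings. A protocol is $(\epsilon,\delta)$-*record private *if every coalition's views are $(\epsilon,\delta)$-close on record neighbors that agree on that coalition's sets.* User privacy *is defined in the same way from user neighbors.*

Our protocols are private against all coalitions. Our lower bounds use only the privacy of $\tau$, so they also hold under an honest-majority assumption.

**Factorization.** List the messages of each round in the order $P_1,\dots,P_N,\mathcal F$. Since the coins are independent, every prefix $t$ of $T$ satisfies
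$$\Pr[t\mid X_1,\dots,X_N]=f_0(t)\prod_iq_i(t\mid X_i).\tag{1}$$
Here $q_i$ is the probability that $P_i$ sends its messages in $t$, given what it receives. It depends on $t$ only through $V_i=(\tau,m_i)$, and it changes only when $P_i$ speaks. Given $T$, the estimate $\hat u$ is independent of the inputs.

**Noise.** $\mathrm{Geo}(\eta)$ gives each integer $z$ probability proportional to $e^{-\eta|z|}$. Its variance is at most $2/\eta^2$, and $\Pr[|z|\ge v]\le2e^{-\eta v}$. Adding it independently to the coordinates of an integer vector of $\ell_1$-sensitivity $\Delta$ is $\Delta\eta$-DP.

## 4 A Protocol with Smaller Secure Input

A *bitmap sketch* has a public map sending each element to at most one of $D$ cells. Party $P_i$ computes the set $Y_i\subseteq[D]$ of cells hit by its elements. The *multiplicity* of a cell is the number of sets $Y_i$ that contain it.

Let $\mathcal A$ be any mechanism on subsets of $[D]$ that is $(\epsilon/8)$-DP under adding or removing a cell. The protocol in Figure 1 computes $\mathcal A(\bigcup_iY_i)$, except with a chosen probability $\nu\le1/2$.

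**Parameters.** Set $B=\max\{2,(\sqrt N/\epsilon)^{1/r}\}$. Let $r'\ge1$ be least such that $\max\{1/\epsilon,B\}\,B^{r'-1}\ge\sqrt N/\epsilon$. Then $r'\le r$ and $r'\le1+\lceil\log_2\sqrt N\rceil\le N$. Define
$$\lambda=\Big\lceil\ln\frac{5N^2D(D+N)}{\nu}\Big\rceil,\qquad J_j=1280\,\lambda\max\{1/\epsilon,B\}\,B^{r'-1-j}\quad(0\le j<r').$$

```
Upload(list, η):
   Announce ℓ = |list| + ⌈λ/η⌉ + Geo(η), clipped to [0, D].
   Secretly send F the first ℓ entries of the sorted list,
   padded with dummies if necessary.

All cells start live.

1. Public round. Each party broadcasts its bitmap, flipping each
   bit with probability 1/(1 + exp(ε/4)). A cell is retired if the
   unbiased estimate of its multiplicity is at least J_0/2.

2. Filtering rounds j = 1, ..., r'-1.
   (a) Each party lists each of its live cells independently with
       probability γ_j = 8λ/J_j, and runs Upload(list, 1).
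   (b) F publicly retires each live cell for which
       (number of copies received) + Geo(1) ≥ λ.

3. Last round.
   (a) Each party lists all its live cells and runs Upload(list, ε/4).
   (b) F applies A to the set of cells that are retired or were
       received in this round, and announces the result.
```

**Fig. 1.** Merging bitmap sketches by retiring popular cells.

**Theorem 4.1.** *The protocol in Figure 1 is $(\epsilon,0)$-record private and has at most $r$ secure rounds. With probability at least $1-\nu$, it applies $\mathcal A$ to exactly $\bigcup_iY_i$. Up to $\mathrm{polylog}(ND/\nu)$ factors, its cost is at most*
$$\min\Big\{ND,\ D\big(1/\epsilon+(\sqrt N/\epsilon)^{1/r}\big)+N/\epsilon\Big\}.$$

The proof is in Appendix A. The idea is that after round $j$, every live cell has multiplicity at most $J_j$. A filtering round therefore uploads about $\lambda B$ copies of each cell. Sampling also supplies the privacy of these rounds, so the factors $B$ and $1/\epsilon$ add instead of multiplying.

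**Corollary 4.2.** *Let $\alpha\le\min\{\epsilon,N^{-1/2}\}$ and $n\ge21/\alpha^2$. There is an $\alpha$-accurate, $(\epsilon,0)$-record private protocol with $r$ secure rounds and cost $\tilde O(\Phi/\alpha^2)$. There is an $\alpha$-accurate, $(\epsilon,0)$-user private protocol with one secure round and cost $O(N/\alpha^2)$.*

*Proof.* The cells are $D=\lceil20/\alpha^2\rceil$ elements of $[n]$, sampled publicly without replacement. Take $\mathcal A(Y)=\frac nD(|Y|+\mathrm{Geo}(\epsilon/8))$ and $\nu=\alpha^2/2$. The mean squared error is at most
$$\frac{n^2}{4D}+\frac{128n^2}{\epsilon^2D^2}+\nu n^2\le\alpha^2n^2.$$
Since $D\ge N$, the term $N/\epsilon$ in the cost is absorbed.

For user privacy, each party secretly sends its whole bitmap and $\mathcal F$ applies $\mathcal A$ to the union. One user changes the union by at most one cell. □

**Using LogLog.** Let the cells be the $O(K\log n)$ pairs (register, value). The merged LogLog registers are a function of $\bigcup_iY_i$, and one cell changes their sum by $O(\log n)$. So $\mathcal A$ can be the noisy register sum of [8], run with budget $\epsilon/8$.

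**Circuit size.** Apart from sampling noise and running $\mathcal A$, the functionality only counts copies of cell names and compares counts with a threshold. Sorting networks [3] do this in size quasi-linear in $D$ and the number of uploaded entries. Step 1 broadcasts $ND$ bits, none of which needs secure processing.

## 5 A Framework for Lower Bounds

Let $d=\lceil3\ln(nN)\rceil$.

**Theorem 5.1.** *There is an absolute constant $C$ for which the following holds. Suppose $N\ge Cd^6$, $\alpha\le1/(Cd)$, $n\ge\alpha^{-2}$ and $\delta\le\epsilon/(nN)^2$. Consider a protocol of cost $s$ that is $\alpha$-accurate on inputs with $u\ge n/2$.*

1. *If it is $(\epsilon,\delta)$-record private and has $r$ secure rounds, then $s\ge\Phi/(C\alpha^2d^{12})$.*
2. *If it is $(\epsilon,\delta)$-user private, then $s\ge N/(C\alpha^2d^6)$.*

We assume these hypotheses in Sections 5 and 6 and in Appendices B and C. In particular, $n$ exceeds any fixed constant, $d\le N$, and $e^{-d}\le(nN)^{-3}$.

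In the hard distribution, each element has a hidden *rate* at which parties hold it. We call a transcript quiet about an element if its likelihood varies slowly with that rate. We show that an accurate protocol must be loud about roughly $1/\alpha^2$ elements, and that each loud element costs roughly $\Phi$ secret bits.

### 5.1 The Hard Distribution

The distribution has two parameters, which we choose in Section 6. One is an integer $k$ with $10^7d^6\le k\le N/2$. The other is a set $H\subseteq[1/k,1/2]$ of at most $d$ *heavy rates*.

**Light rates.** Let $\xi+d\sim\mathrm{Binomial}(2d,1/2)$. Let $\pi_0$ and $\pi_1$ be the laws of $(1+\xi^2)/k$ given that $\xi$ is even and odd, respectively. The $d+1$ possible values are the *light rates*. They lie in $[1/k,\rho^*]$, where $\rho^*=2d^2/k$. Let $\mathcal U$ be the uniform distribution on all light and heavy rates.

**Inputs.** Put $M=\lfloor c/(\alpha d)^2\rfloor\ge1$, where $c$ is a small absolute constant fixed in Appendix B. Form $M$ blocks of $g=\lfloor n/(2M)\rfloor$ elements each, and call these elements *columns*. Give all other elements to $P_1$, so that $u\ge n/2$.

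Take two disjoint groups of $k$ parties. Parties outside the groups hold no columns. Each group independently receives its columns as follows:

1. Draw $\theta$ uniformly from $[0,1]^M$.
2. For each column $x$ in block $j$, independently draw a rate
$$R_x\sim\tfrac12\,\mathcal U+\tfrac12\big((1-\theta_j)\pi_0+\theta_j\pi_1\big).$$
3. Give $x$ to each party $i$ of the group independently with probability $R_x$. Write $X_{i,x}$ for the indicator.

For every $\theta$, each rate has probability at least $1/(6d)$.

### 5.2 Quiet Transcripts

Fix a group, number its parties $1,\dots,k$, and condition on its $\theta$. Its columns are then independent.

The *context* of column $x$ is $W_x=(R_{-x},X_{<x})$. It consists of the group's other rates and its bits in earlier columns. For a fixed context and $b\in\{0,1\}$, put
$$q_i^b(t)=\mathbb E\big[q_i(t\mid X_i)\ \big|\ X_{i,<x},\ X_{i,x}=b,\ R_{>x}\big].$$
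For complex $z$, put $q_i^z=(1-z)q_i^0+zq_i^1$.

Given $W_x$ and $R_x=z$, the group's inputs are independent. By (1), the probability of $t$ is
$$P_z(t)=f(t)\prod_{i=1}^kq_i^z(t),$$
where $f$ accounts for $\mathcal F$ and the parties outside the group. We regard this as a polynomial in $z$.

Fix a light rate $\rho$. For prefixes with $P_\rho(t)>0$, define
$$y_i=\frac{q_i^1-q_i^0}{q_i^\rho},\qquad\text{so that}\qquad\frac{P_z(t)}{P_\rho(t)}=\prod_i\big(1+(z-\rho)y_i\big).\tag{2}$$
All other prefixes have $P_z(t)=0$ for every $z$, and we ignore them.

A prefix is *$a$-quiet* if
$$a\Big|\sum_iy_i\Big|\le1\qquad\text{and}\qquad a^2\sum_iy_i^2\le\frac14.$$
An $a$-quiet prefix is $a'$-quiet for $0<a'\le a$. The empty prefix is $a$-quiet for every $a$. Let
$$\mathsf{Loud}=\sum_x\Pr\big[T\text{ is not }4\rho^*\text{-quiet for column }x\ \big|\ R_x=\rho\big],$$
where the probability includes the context.

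**Lemma 5.2.** *For some group, some $\theta$ and some light rate $\rho$, we have $\mathsf{Loud}\ge M/1000$.*

The proof is in Appendix B.

The next lemma says that quietness is rarely lost unless some $y_i$ are large. Define
$$h_\beta(y)=\min\{|y|,y^2\}\cdot\mathbf 1[|y|>\beta].$$

**Lemma 5.3.** *Let $a,\beta>0$ satisfy $a\max\{1,\beta\}\le1/4$ and $a^2k\beta^2\le1$. Starting from an $a$-quiet prefix, run the protocol under $P_\rho$ until the end of a fixed later round. Let $\kappa$ be the expectation of $\sum_ih_\beta(y_i)$ at that time. The resulting prefix is $a/(2d)$-quiet, except with probability at most $13a\kappa+2e^{1-d}$.*

The proof is in Appendix C. The failure probability is linear in $\kappa$, up to a negligible term. This lets us sum over all columns even when $n$ is far larger than $1/\alpha^2$.

### 5.3 Exposure

Privacy lets the public transcript move likelihood ratios only within a narrow band. We measure what happens outside that band. For $v,w\ge0$, define
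$$\chi_\eta(v,w)=\frac{(v-w)^2}{v+w}\cdot\mathbf 1\big[v/w\notin[e^{-4\eta},e^{4\eta}]\big],$$
with $\chi_\eta(0,0)=0$. The *exposure* of a pair of distributions is
$$\mathrm{Ex}_\eta(P,P')=\sum_\omega\chi_\eta\big(P(\omega),P'(\omega)\big).$$
Since $\chi_\eta$ is homogeneous of degree one, exposure is unchanged if the outcome is replaced by a statistic that determines the likelihood ratio. We refer to this property as *sufficiency*.

**Lemma 5.4.** *Let $(U,\sigma,m)$ be discrete random variables. Let $P$ and $P'$ be the laws of $(\sigma,m)$ given two values of $U$, each of probability at least $w$. If their $\sigma$-marginals are $(\eta,\delta')$-close with $0<\eta\le1$, then*
$$\mathrm{Ex}_\eta(P,P')=O\big(I(U;m\mid\sigma)/w+\delta'/\eta\big).$$

The proof is in Appendix D.

Write $G_i^z=f\prod_{l\ne i}q_l^z$. For the transcript $T'$ up to the end of some round, define
$$\mathcal E_\eta(p,T')=\sum_{x,i}\mathbb E_{W_x}\sum_tG_i^p(t)\,\chi_\eta\big(q_i^1(t),q_i^0(t)\big),$$
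where $t$ ranges over the values of $T'$. The $(x,i)$ term is the exposure of $(W_x,T')$ between $X_{i,x}=1$ and $X_{i,x}=0$, given $R_x=p$.

**Lemma 5.5.** *Suppose the protocol is $(\epsilon,\delta)$-record private, and $T'$ contains at most $s'$ secret bits in expectation. For every light or heavy rate $p$ and every $\eta\in[\epsilon,1]$,*
$$\mathcal E_\eta(p,T')=O\big(ds'/p+1/(nN)\big).$$

*Proof.* Truncate $\tau$ and $m_i$ at the end of $T'$. Since $\tau$ fixes the lengths of the secret strings, the chain rule gives
$$\sum_xI(X_{i,x};m_i\mid\tau,R,X_{i,<x})\le H(m_i\mid\tau)\le\mathbb E|m_i|.$$
Restricting the term for $x$ to the event $R_x=p$ loses a factor of at most $6d$.

On that event, apply Lemma 5.4 with $U=X_{i,x}$, $w=p$ and $\sigma=(\tau,R_{-x},X_{i,<x})$. The rest of the input and the other rates are independent of $U$, so privacy gives the required closeness.

The pair $(\sigma,m_i)$ determines $q_i^1/q_i^0$. By sufficiency, its exposure is the $(x,i)$ term. Sum over $x$ and $i$, using $nk\delta/\eta\le1/(nN)$. □

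Finally, we relate exposure to Lemma 5.3:
$$q_i^\rho\,h_{54\epsilon}(y_i)\le5\,\chi_\epsilon(q_i^1,q_i^0).\tag{3}$$
If $q_i^1/q_i^0\in[e^{-4\epsilon},e^{4\epsilon}]$, then $|y_i|\le e^{4\epsilon}-1\le54\epsilon$ and the left side vanishes. Otherwise let $\Delta=|q_i^1-q_i^0|$. The left side is at most $\Delta^2/\max\{q_i^\rho,\Delta\}$, and (3) follows from $q_i^0+q_i^1\le4q_i^\rho+\Delta$.

## 6 Proof of the Lower Bounds

In each of Sections 6.1–6.3, we choose $k$ and $H$ and bound $\mathsf{Loud}$ for every group, $\theta$ and $\rho$. Lemma 5.2 then bounds $s$. User privacy implies record privacy, so Lemma 5.5 is available throughout.

### 6.1 A Baseline Bound

Take $k=\lfloor N/2\rfloor$ and $H=\emptyset$. Apply Lemma 5.3 to the whole protocol with $\beta=54\epsilon$ and $a=8d\rho^*=16d^3/k$. Its conditions hold because $k\ge10^7d^6$.

By (3), Lemma 5.5 and $\rho\ge1/k$,
$$\mathsf{Loud}\le65a\,\mathcal E_\epsilon(\rho,T)+2ne^{1-d}=O(d^4s+1/n).$$
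Therefore
$$s=\Omega\big(1/(\alpha^2d^6)\big).\tag{4}$$

### 6.2 Few Secure Rounds

**Lemma 6.1.** *Let $L=\min\{N,\sqrt N/\epsilon\}$. A record private protocol with $r$ secure rounds has $s=\Omega\big(L^{1/r}/(\alpha^2d^{10})\big)$.*

The idea is that a quiet prefix could equally have come from a heavy column. Parties who act on that prefix must therefore pay as if the column were heavy.

*Proof.* Take $k=\lfloor N/2\rfloor$ and $\beta=54\epsilon$. Set
$$a_0=\min\Big\{\frac1{216},\frac1{\beta\sqrt k}\Big\},\qquad p_0=\frac{a_0}{2d},\qquad B=\Big(\frac{p_0}{4\rho^*}\Big)^{1/r},\qquad p_j=p_0B^{-j}.$$
Then $p_r=4\rho^*$. Also $B^r=\Omega(L/d^3)$, so $B=\Omega(L^{1/r}/d^3)$.

If $B<2d$, then $L^{1/r}=O(d^4)$ and (4) suffices. Assume $B\ge2d$. Then $2^r\le B^r\le k$, so $r\le d$. Take $H=\{p_0,\dots,p_{r-1}\}$.

Let $T_0$ be the transcript before the secure rounds, and let $T_j$ be the transcript after the $j$th secure round. We show that $T_j$ is usually $p_j$-quiet.

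*Public rounds.* Apply Lemma 5.3 with $a=a_0$, and then (3) and Lemma 5.5 with $s'=0$. Summed over columns, the probability that $T_0$ is not $p_0$-quiet is $O(1/(nN))$.

*Secure round $j$.* Write $p=p_{j-1}$. Fix a column, a context, and a $p$-quiet value $t$ of $T_{j-1}$. We have $0\le p-\rho\le p$, so each factor of (2) at $z=p$ lies in $[1/2,3/2]$.

Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, quietness gives $P_p(t)\ge e^{-5/4}P_\rho(t)$. Removing the $i$th factor yields
$$G_i^\rho(t)\le6\,G_i^p(t).\tag{5}$$

The parties speak simultaneously, so $q_i^b$ at the end of the round depends only on $t$ and on $P_i$'s own message $\mu$. Put
$$\Gamma_i(t)=\sum_\mu\chi_\epsilon\big(q_i^1(t,\mu),q_i^0(t,\mu)\big).$$
Summing out the other messages of the round gives
$$\mathcal E_\epsilon(p,T_j)=\sum_{x,i}\mathbb E_{W_x}\sum_tG_i^p(t)\,\Gamma_i(t),$$
where $t$ ranges over all values of $T_{j-1}$. For a $p$-quiet $t$, the same summation with (3) and (5) gives
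$$P_\rho(t)\ \mathbb E_\rho\big[h_\beta(y_i(T_j))\mid t\big]\le5\,G_i^\rho(t)\,\Gamma_i(t)\le30\,G_i^p(t)\,\Gamma_i(t).$$

Now apply Lemma 5.3 from each $p$-quiet $t$, with $a=2dp_j\le p$. Consider the event that $T_{j-1}$ is $p_{j-1}$-quiet and $T_j$ is not $p_j$-quiet. Summed over columns, its probability is at most
$$390a\,\mathcal E_\epsilon(p,T_j)+2ne^{1-d}=O\big(d^2s/B+1/(nN)\big).$$

Adding the $r+1$ stages gives $\mathsf{Loud}=O(d^3s/B+1/n)$. Hence $s=\Omega(MB/d^3)=\Omega\big(L^{1/r}/(\alpha^2d^8)\big)$. □

### 6.3 Any Number of Rounds

**Lemma 6.2.** *Let $10^7d^6\le k\le N/2$. Suppose the protocol is user private, or is record private with $k\epsilon\le1$. Then $s=\Omega\big(k/(\alpha^2d^6)\big)$.*

Under either assumption, the public transcript cannot reliably tell a party whether a column is light. The party must either reveal its bit on heavy columns too, or learn in secret that the column is light. Both options cost secret bits on its own link.

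*Proof.* Changing a group's bits in one column leaves the laws of $\tau$ $(1,3k\delta)$-close. This is immediate under user privacy and follows from group privacy otherwise.

Take $H=\{1/2\}$. Fix $x$ and $i$, and put $Z=(X_{i,<x},R_{>x})$. Let $A^{b,p}$ be the law of $(Z,V_i)$ given $X_{i,x}=b$ and $R_x=p$.

Given $Z$ and $R_x$, the input of $P_i$ is independent of all other inputs. By (1), for each prefix $v$ of $V_i$,
$$A^{b,p}(v\mid Z)=q_i^b(v)\,\psi^p(v).$$
The factor $\psi^p$ depends on $Z$ but not on $b$. The first factor changes only when $P_i$ sends, and the second only when it receives.

*Information sent.* By sufficiency and Lemma 5.5,
$$\sum_{x,i}\mathrm{Ex}_1(A^{1,1/2},A^{0,1/2})=\mathcal E_1(1/2,T)=O(ds+1/n).\tag{6}$$

*Information received.* The chain rule in reverse order gives
$$\sum_xI(R_x;m_i\mid\tau,X_i,R_{>x})\le\mathbb E|m_i|.$$
Restrict the term for $x$ to the event $X_{i,x}=0$, which has probability at least $1/2$. On this event, each rate has probability at least $1/(12d)$.

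Apply Lemma 5.4 to $U=R_x$, with the values $\rho$ and $1/2$ and with $\sigma=(\tau,X_{i,-x},R_{>x})$. The likelihood ratio of $(\sigma,m_i)$ is $\psi^\rho/\psi^{1/2}$, which $(Z,V_i)$ determines. By sufficiency and $nk^2\delta\le1/n$,
$$\sum_{x,i}\mathrm{Ex}_1(A^{0,\rho},A^{0,1/2})=O(ds+1/n).\tag{7}$$

*Combining the two.* We use the implication
$$P(E)\ge110P'(E)\quad\Longrightarrow\quad P(E)\le2\big(P(E)-55P'(E)\big)\le2\,\mathrm{Ex}_1(P,P').\tag{8}$$
It holds because $55>e^4$ and $v-3w\le(v-w)^2/(v+w)$.

Read $V_i$ until the first time that $q_i^1>110q_i^0$ or $\psi^\rho>110\psi^{1/2}$. Let $E_1$ and $E_2$ be the events that we stop for the first and second reason. Only one factor changes at a time, so the other inequality still fails when we stop. Together with (8), this gives
$$A^{1,\rho}(E_1)\le110\,A^{1,1/2}(E_1)\le220\,\mathrm{Ex}_1(A^{1,1/2},A^{0,1/2}),$$
$$A^{1,\rho}(E_2)\le110\,A^{0,\rho}(E_2)\le220\,\mathrm{Ex}_1(A^{0,\rho},A^{0,1/2}).$$

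We always have $y_i\ge-2$. So $h_{110}(y_i)>0$ forces $y_i>110$, and hence $q_i^1>110q_i^0$. In that case $q_i^\rho h_{110}(y_i)\le q_i^1$. It follows that
$$\mathbb E_{W_x}\mathbb E_\rho\,h_{110}(y_i(T))\le A^{1,\rho}(E_1\cup E_2).$$
By (6) and (7), the sum of these expectations over $x$ and $i$ is $O(ds+1/n)$.

Apply Lemma 5.3 to the whole protocol with $\beta=110$ and $a=16d^3/k$. We obtain $\mathsf{Loud}=O(d^4s/k+1/n)$, so $s=\Omega(Mk/d^4)$. □

### 6.4 Proof of Theorem 5.1

Part 2 is Lemma 6.2 with $k=\lfloor N/2\rfloor$.

For part 1, take $k=\lfloor\min\{N/2,1/\epsilon\}\rfloor$. Use Lemma 6.2 if $k\ge10^7d^6$, and use (4) otherwise. In both cases,
$$s=\Omega\big(\min\{N,1/\epsilon\}/(\alpha^2d^{12})\big).$$

In view of Lemma 6.1, it remains to check that $\Phi\le2\min\{N,1/\epsilon\}+L^{1/r}$. This is clear if $r=1$ or $L=\sqrt N/\epsilon$. Otherwise $r\ge2$ and $\sqrt N<1/\epsilon$, so $(\sqrt N/\epsilon)^{1/r}\le1/\epsilon$. □

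## 7 Conclusion and Future Work

In the range of Table 1, and up to logarithmic factors, one sketch per party is the right amount of secure input when a user's presence at all organizations must be hidden. When only individual records are protected, the factor $N$ can be replaced by $\Phi$ and by nothing smaller.

Our bounds need not match when $N\gg\alpha^{-2}$, where padding adds $N/\epsilon$ to the cost, or when $\alpha>\epsilon$. We have also not optimized the logarithmic factors. Reducing them, and finding the party count at which filtering pays off in an implementation, are left open.

## A Proof of Theorem 4.1

**Correctness.** We maintain the following invariant. After round $j$, with the public round counted as round 0, every retired cell is occupied and every live cell has multiplicity at most $J_j$.

In the public round, each party's contribution to an estimate lies in an interval of length $\coth(\epsilon/8)\le9/\epsilon$. Also $J_0\ge1280\lambda\sqrt N/\epsilon$. By Hoeffding's inequality, a cell's estimate errs by $J_0/2$ or more with probability at most $2e^{-\lambda}$.

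Each upload truncates its list with probability at most $2e^{-\lambda}$. In filtering round $j$, a cell's noise has magnitude at least $\lambda$ with probability at most $2e^{-\lambda}$. By the Chernoff bound, a live cell of multiplicity above $J_j$ is listed fewer than $4\lambda$ times with probability at most $e^{-\lambda}$.

If none of these events occurs, the invariant holds and the last round assembles exactly $\bigcup_iY_i$. Their total probability is at most $5r'(D+N)e^{-\lambda}\le\nu/(ND)$.

**Cost.** When the invariant holds before filtering round $j$, the lists in that round have expected total length at most $\gamma_jDJ_{j-1}=8\lambda BD$. In the last round, their total length is at most $DJ_{r'-1}$. Failure of the invariant adds at most one entry per round in expectation.

Padding adds $O(N\lambda)$ expected entries in each filtering round and $O(N\lambda/\epsilon)$ in the last round. Clipping limits every round to $ND$ entries. An entry has $O(\log(D+1))$ bits and $r'=O(\log N)$, so the cost bound follows.

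**Privacy.** Record neighbors differ in at most one cell $x$ of one set $Y_i$, with $P_i$ outside the coalition. Fix the coins of the other parties. Both $P_i$ and $\mathcal F$ use fresh coins in every round, so we may condition on the public history and compose. The public round is $(\epsilon/4)$-DP.

Consider filtering round $j$ with $x$ live, and fix $P_i$'s sampling choices for its other cells. Let $Q_0$ and $Q_1$ be the laws of the round's public output when $x$ is unlisted and listed.

Listing $x$ changes the list length by one. For a fixed announced length, it inserts at most one uploaded cell and removes at most one. Hence $Q_0$ and $Q_1$ are $(3,0)$-close.

The two inputs produce $Q_0$ and $(1-\gamma_j)Q_0+\gamma_jQ_1$. Their likelihood ratio lies in $[1-\gamma_j,\,1+(e^3-1)\gamma_j]$, so the round is $20\gamma_j$-DP. If $x$ is retired, the round does not depend on it. Since $B\ge2$,
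$$\sum_j20\gamma_j\le320\lambda/J_{r'-1}\le\epsilon/4.$$

In the last round, the announced length is $(\epsilon/4)$-DP. Given that length, the input to $\mathcal A$ changes in at most two cells, which costs another $\epsilon/4$. The total is $\epsilon$. □

## B Proof of Lemma 5.2

### B.1 The Two Priors

The $2d$th finite difference annihilates polynomials of degree less than $2d$. That is, $\sum_{j=-d}^d(-1)^j\binom{2d}{d+j}F(j)=0$ for every such $F$. Hence $\pi_0$ and $\pi_1$ have equal moments of all orders below $d$.

Let
$$w_j=4^{-d}\binom{2d}{d+j}\Big(1-\frac{1+j^2}{k}\Big)^k.$$
These numbers decrease in $|j|$. Moreover $w_0\ge1/(8\sqrt d)$ and $w_1\le w_0/e$. Therefore
$$\gamma:=\mathbb E_{\pi_0}(1-R)^k-\mathbb E_{\pi_1}(1-R)^k=2\sum_j(-1)^jw_j\ge2(w_0-2w_1)\ge\frac1{16\sqrt d}.$$
A column of block $j$ is empty in a group with probability $\varphi(\theta_j)$, where $\varphi$ is affine with slope $-\gamma/2$.

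### B.2 Quiet Transcripts Cannot Separate the Priors

Suppose, for a contradiction, that $\mathsf{Loud}<M/1000$ for both groups, all $\theta$, and all light $\rho$. Fix a group and its $\theta$. Let $\Delta_x$ be the $\ell_1$ distance between the laws of $T$ under $R_x\sim\pi_0$ and under $R_x\sim\pi_1$.

Fix a context, and suppose $t$ is $4\rho^*$-quiet with respect to some light $\rho$. For complex $v$, we have $|1+v|\le\exp(\mathrm{Re}\,v+|v|^2/2)$. So (2) gives
$$|P_z(t)|\le e^{9/8}P_\rho(t)\le4P_\rho(t)\qquad\text{for }|z|\le3\rho^*.$$

By Cauchy's estimate, the terms of $P_z(t)$ of degree at least $d$ have total magnitude at most $6\cdot3^{-d}P_\rho(t)$ on $[0,\rho^*]$. The terms of lower degree have equal means under the two priors. Hence
$$\big|\mathbb E_{\pi_0}P_R(t)-\mathbb E_{\pi_1}P_R(t)\big|\le12\cdot3^{-d}P_\rho(t).$$

If $t$ is quiet with respect to no light rate, we bound this difference by $\sum_\rho(\pi_0(\rho)+\pi_1(\rho))P_\rho(t)$. Summing over transcripts and columns, and averaging over contexts, gives
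$$\sum_x\Delta_x\le\frac{2M}{1000}+12n(d+1)3^{-d}\le\frac M{250}.\tag{9}$$

### B.3 The Posterior Remains Spread Out

Let $\mathcal L_\theta$ be the law of $T$ given the group's $\theta$. It is multilinear in the laws of the rates. The product rule and (9) give, for every $\theta$,
$$\sum_j\|\partial_j\mathcal L_\theta\|_1\le\tfrac12\sum_x\Delta_x\le M/500.$$

Now let $\theta$ be uniform, and put $e_j=\frac12\mathbb E\|\partial_j\mathcal L_\theta\|_1$. Integrating along coordinate $j$ shows that resampling $\theta_j$ changes the law of $T$ by at most $e_j$ in expected total variation. Consequently, the law of $\theta_j$ given $(T,\theta_{<j})$ is within $e_j$ of uniform in expected total variation.

For $j=1,\dots,M$ in turn, maximally couple $\theta_j$ with a uniform variable $\theta'_j$, conditionally on $(T,\theta_{<j})$. Given $T$, the vector $\theta'$ is then uniform on $[0,1]^M$. Moreover,
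$$\mathbb E\|\theta-\theta'\|_2^2\le\sum_je_j\le M/1000.$$

Let $\Sigma=\mathrm{Cov}(\theta\mid T)$. Given $T$, every unit projection of $\theta'$ has variance $1/12$. If $v$ is a unit eigenvector of $\Sigma$ with eigenvalue below $1/48$, comparing standard deviations gives
$$\mathbb E[\langle v,\theta-\theta'\rangle^2\mid T]\ge1/48.$$
So the expected number of such eigenvalues is at most $0.048M$. By Markov's inequality, it exceeds $M/4$ with probability less than $1/5$.

The same holds for the second group's parameter $\tilde\theta$ and its conditional covariance $\tilde\Sigma$. Thus, with probability at least $3/5$, each of $\Sigma$ and $\tilde\Sigma$ dominates $1/48$ times a projection of rank at least $3M/4$. The ranges of the two projections intersect in dimension at least $M/2$, so
$$\mathrm{tr}(\Sigma\tilde\Sigma)\ge M/(2\cdot48^2).\tag{10}$$

### B.4 The Contradiction

Let $Y=g\sum_j\varphi(\theta_j)\varphi(\tilde\theta_j)$. Given $(\theta,\tilde\theta)$, the number $n-u$ is a sum of at most $n$ independent indicators and has mean $Y$. Accuracy and $n\ge\alpha^{-2}$ give
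$$\mathbb E\,\mathrm{Var}(Y\mid T)\le\mathbb E(n-\hat u-Y)^2\le(\alpha n+\sqrt n/2)^2\le4\alpha^2n^2.$$

By (1), $\theta$ and $\tilde\theta$ are independent given $T$. For independent random vectors $A$ and $A'$, conditioning on $A'$ shows that
$$\mathrm{Var}\langle A,A'\rangle\ge\mathrm{tr}\big(\mathrm{Cov}(A)\,\mathrm{Cov}(A')\big).$$
Using (10) and $g\ge n/(4M)$, we obtain
$$\mathbb E\,\mathrm{Var}(Y\mid T)\ge g^2(\gamma/2)^4\,\mathbb E\,\mathrm{tr}(\Sigma\tilde\Sigma)\ge\frac{c_1n^2}{Md^2}\ge\frac{c_1}{c}\,\alpha^2n^2$$
for an absolute constant $c_1>0$. Choosing $c<\min\{c_1/4,1/2\}$ gives a contradiction. □

## C Proof of Lemma 5.3

Reveal the messages one at a time under $P_\rho$. Each message changes at most one $y_i$. Each $y_i$ is a bounded martingale, because
$$y_i=\frac{\Pr[X_{i,x}=1\mid t]-\rho}{\rho(1-\rho)}.$$
For every real $w$, the product $\Lambda_w=\prod_i(1+wy_i)=P_{\rho+w}/P_\rho$ is also a bounded martingale. Indeed, summing $P_z$ over the next message returns its current value, identically in $z$.

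**Large coordinates.** Call $y$ *large* if $|y|>1/(2a)$. No $y_i$ is large at the start. Put $\beta'=\max\{1,\beta\}$. Then
$$|y|\,\mathbf 1[y\text{ large}]\le2(|y|-\beta')_+\le2h_\beta(y).$$
The middle function is convex. So every stopping time $\zeta$ within the run satisfies
$$\mathbb E\sum_i|y_i(\zeta)|\,\mathbf 1[y_i(\zeta)\text{ large}]\le2\kappa.\tag{11}$$
In particular, some $y_i$ becomes large during the run with probability at most $4a\kappa$.

**The product.** Fix $w\in\{a,-a\}$. At the start, quietness gives $0<\Lambda_w\le e$. Let $\zeta$ be the first time that some $y_i$ is large or $\Lambda_w\ge e^d$, or the end of the run if neither happens.

Before $\zeta$, all factors are at least $1/2$ and their product is below $e^d$. If $y_i$ becomes large at $\zeta$, the other factors therefore have product in $(0,2e^d)$, and $\Lambda_w(\zeta)\ge-2e^da|y_i(\zeta)|$. In all other cases $\Lambda_w(\zeta)>0$.

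Optional stopping and (11) give
$$e\ge\mathbb E\Lambda_w(\zeta)\ge e^d\Pr[\Lambda_w(\zeta)\ge e^d]-4e^da\kappa.$$
Hence $\Pr[\Lambda_w(\zeta)\ge e^d]\le e^{1-d}+4a\kappa$.

**The squares.** If no $y_i$ is large at the end, then
$$a^2\sum_iy_i^2\le a^2k\beta^2+a\sum_ih_\beta(y_i).$$
By Markov's inequality, the right side exceeds 2 with probability at most $a\kappa$.

**Conclusion.** The bad events above have total probability at most $13a\kappa+2e^{1-d}$. Outside them, the final values satisfy $|ay_i|\le1/2$, $a^2\sum_iy_i^2\le2$ and $\Lambda_{\pm a}<e^d$.

The inequality $\ln(1+v)\ge v-v^2$ then gives $a|\sum_iy_i|\le d+2\le2d$. So the final prefix is $a/(2d)$-quiet. □

## D Proof of Lemma 5.4

Call $\sigma$ *bad* if $P(\sigma)/P'(\sigma)\notin[e^{-2\eta},e^{2\eta}]$.

**Bad values.** The event $E=\{P(\sigma)>e^{2\eta}P'(\sigma)\}$ satisfies $P(E)\le e^{-\eta}P(E)+\delta'$. Hence $P'(E)\le P(E)\le2\delta'/\eta$. The opposite event is symmetric. Since $\chi_\eta(v,w)\le v+w$, bad values contribute at most $8\delta'/\eta$ to the exposure.

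**Good values.** For good $\sigma$, write $A=P(m\mid\sigma)$ and $A'=P'(m\mid\sigma)$. If $(\sigma,m)$ contributes to the exposure, its log-likelihood ratio exceeds $4\eta$ in magnitude. It also differs from $\ln(A/A')$ by at most $2\eta$. Its magnitude is therefore at most $2|\ln(A/A')|$.

We use the identity
$$\frac{(v-w)^2}{v+w}=(v+w)\tanh^2\Big(\frac12\ln\frac vw\Big)$$
and the bound $|\tanh2z|\le2|\tanh z|$, allowing infinite logarithms. They give
$$\chi_\eta\big(P(\sigma,m),P'(\sigma,m)\big)\le4e^2P'(\sigma)\frac{(A-A')^2}{A+A'}\le8e^2P'(\sigma)\big(\sqrt A-\sqrt{A'}\big)^2.$$

Let $\bar A$ be the law of $m$ given $\sigma$ alone. Relative entropy in nats satisfies $\mathrm{KL}(A\|\bar A)\ge\sum_m(\sqrt A-\sqrt{\bar A})^2$. Keeping only the two given values of $U$ and the good values of $\sigma$, we get
$$\begin{aligned}I(U;m\mid\sigma)&\ge\frac w{e^2}\sum_{\sigma\text{ good}}P'(\sigma)\big(\mathrm{KL}(A\|\bar A)+\mathrm{KL}(A'\|\bar A)\big)\\&\ge\frac w{2e^2}\sum_{\sigma\text{ good}}P'(\sigma)\sum_m\big(\sqrt A-\sqrt{A'}\big)^2.\end{aligned}$$
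Therefore $\mathrm{Ex}_\eta(P,P')\le16e^4\,I(U;m\mid\sigma)/w+8\delta'/\eta$. □
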